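# Why Gradient Descent Groks Group Operations: An End-to-End Proof of Delayed Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A network trained on part of the addition table modulo $n$ first memorizes its examples and only much later answers unseen queries. We prove this behavior, known as grokking, for the standard two-layer quadratic network trained by gradient descent with weight decay from i.i.d. Gaussian weights. The width, initialization scale and number of steps are polynomial in $n$, and $n^{7/4+\epsilon}$ random entries suffice. After the training set is fitted, every held-out pair is misclassified until an explicit time, at which all of them become correct almost simultaneously. We also prove delayed generalization from a vanishing fraction of the table for bitwise XOR, symmetric groups and all large non-Abelian simple groups. The proof identifies a symbolic mechanism: the correct logit counts the shortest deductions of the missing entry from the observed ones. The guarantees concern accuracy on an explicit time window.

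## 1 Introduction

How does continuous optimization arrive at a discrete rule? Wang and Wang (2025) ask this for a two-layer quadratic network learning the operation of a finite Abelian group. Building on Tian (2024), they describe the network by its distribution of neurons and follow expected monomials, called *monomial potentials*, along the gradient flow. The decisive evidence that a rule has been found is correct prediction on entries that were never shown. In experiments this evidence comes suddenly, long after the training set has been fitted (Power et al., 2022; Gromov, 2023; Nanda et al., 2023).

Existing theory does not follow this process from start to finish. The decoupling theorem of Wang and Wang assumes an $O(d)$-equivariant velocity field. For their odd-degree potentials the velocity is even, while equivariance under $-I$ makes it odd, so the hypothesis forces it to vanish. Morwani et al. (2024) characterize maximum-margin networks. Mohamadi et al. (2024) show that networks of large $\ell_\infty$-normalized margin generalize from $\tilde O(n^{5/3})$ entries, but do not prove that training reaches them. Tian (2025) and He et al. (2026a,b) explain how neurons acquire Fourier or representation-theoretic features in regimes where they evolve independently. Lyu et al. (2024) and Boursier et al. (2025) show that small weight decay creates a fast and a slow phase, which leaves open whether the slow phase learns a group. Kumar and Sankaranarayanan (2026) prove held-out recovery on modular addition under orthogonalized updates, starting from specially constructed weights.

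We give what is, to our knowledge, the first proof of grokking on modular addition for ordinary gradient descent from random initialization. We show that:

- Given a fraction $n^{-1/4+\epsilon}$ of the table of $\mathbb Z_n$, the network fits the data, stays at held-out accuracy **exactly zero**, and then jumps to held-out accuracy **exactly one**. We compute the time of the jump, including its constant.
- For every finite group, the held-out logits expand into counts of small configurations of training examples. The first configuration that is a valid deduction is a classical closure condition: Thomsen's for Abelian groups and Reidemeister's in general. This yields guarantees for non-solvable groups, a direction proposed by Wang and Wang.
- The jump occurs while every neuron is still within a vanishing angle of its random initial direction. The rule appears in the distribution of neurons before any neuron specializes to a frequency.

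Our regime is that of large initialization and small weight decay (Liu et al., 2023; Lyu et al., 2024), and the polynomial exponents are not optimized. The held-out margins are small. We do not prove small held-out squared loss, and we make no claim about infinite training time.

## 2 A Framework for Learning a Group from Part of Its Table

### 2.1 Group Reasoning with Held-Out Entries

**Task Definition.** Let $G$ be a group of order $n$. Each pair $(a,b)\in G^2$ enters the training set $S$ independently with probability $\alpha$, with label $ab$. Write $s_{ab}=\mathbb 1[(a,b)\in S]$ and $D=\alpha n$. Let $Y_{abc}=\mathbb 1[c=ab]$, viewed as an array on $S\times G$. Throughout, $n^{-2/5}\le\alpha<1$.

**Neural Architecture.** A neuron is $\theta=(u,v,w)\in\mathbb R^{3n}$. With $q$ neurons, the logit of $c$ on input $(a,b)$ is
$$o_{abc}=\frac1q\sum_{j=1}^q\phi_{abc}(\theta_j),\qquad \phi_{abc}(\theta)=w_c(u_a+v_b)^2 .$$
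The prediction is the label with the largest logit. The architecture contains no information about the operation of $G$.

**Loss Function and Training.** Let $H=\frac12\sum_{(a,b)\in S}\sum_c(o_{abc}-Y_{abc})^2$. All weights start i.i.d. $\mathcal N(0,\sigma^2)$ and are updated simultaneously by
$$\theta_j\leftarrow(1-h\lambda)\theta_j-hq\,\nabla_{\theta_j}H. \tag{1}$$
Each step advances time $t$ by $h$. We interpolate linearly between steps.

We write $x\lesssim y$ or $x=\tilde O(y)$ for $|x|\le y\log^Cn$, with $C$ independent of $G$, $n$ and $\alpha$. "With high probability" means with probability $1-o(1)$ as $n\to\infty$, uniformly over groups and permitted parameters.

### 2.2 From Finite Neurons to a Path of Distributions

For an array $R$ on $S\times G$, put $\Phi_R=\sum R_{abc}\phi_{abc}$, so that $-q\nabla_{\theta_j}H=\nabla\Phi_{Y-o}(\theta_j)$. We factor out the decay by setting
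$$\theta_j=\sigma e^{-\lambda t}z_j,\qquad \varepsilon=\sigma^{-3}e^{3\lambda t},\qquad \tau=\varepsilon\sqrt D .$$
The rescaled neurons $z_j$ start as standard Gaussians, and fitting the data means that the average of $\phi(z_j)$ equals $\varepsilon Y$. Weight decay thus acts as a slowly growing target.

This suggests looking for formal power series $z=\sum_{l\ge0}\varepsilon^lz^{(l)}$ and $R=\sum_{k\ge0}\tau^{2k}R_k$ with
$$z^{(0)}=g\sim\mathcal N(0,I),\qquad \frac{dz}{d\varepsilon}=\nabla\Phi_R(z),\qquad \mathbb E\,\phi(z)=\varepsilon Y\ \text{ on }S\times G. \tag{2}$$
Each $z^{(l)}$ is a polynomial in $g$. By Gaussian parity, $\mathbb E\phi(z)=\varepsilon\sum_k\tau^{2k}F_k$ for arrays $F_k$ on $G^3$.

The array $R_k$ first appears in $F_k$, through the term $\mathcal KR_k/(2k+1)$. Here $\mathcal K$ is the tangent kernel
$$\mathcal K_{abc,a'b'c'}=\mathbb E\,\nabla\phi_{abc}(g)\cdot\nabla\phi_{a'b'c'}(g)=\mathbb 1[c=c']\Big(4+6\big(\mathbb 1[a=a']+\mathbb 1[b=b']\big)^2\Big).$$
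Its restriction $K$ to $S\times G$ satisfies $K\succeq12I$, so (2) determines all coefficients recursively. We use only finitely many of them, and never need the series to converge.

## 3 Algebraic Structure of the Training Set

In an Abelian group, $a_1b_2=a_2b_1$ and $a_1b_3=a_3b_1$ imply $a_2b_3=a_3b_2$. Five observed entries can therefore force a sixth. This is the Thomsen condition (see Aczél, 1965). Related deductions appear in the effective theory of grokking of Liu et al. (2022). The following definition covers all configurations that we need.

**Definition 3.1 (Figures).** A *figure* $\Gamma$ of *rank* $\beta$ is a connected cubic multigraph on $2\beta+2$ vertices, with a root vertex and a proper edge coloring by $\mathsf A,\mathsf B,\mathsf C$. A *labeling* assigns group elements to edges so that $x_{\mathsf A}x_{\mathsf B}=x_{\mathsf C}$ at every non-root vertex. The figure is *sound* if every labeling also satisfies this equation at the root. We write $N_\Gamma(a,b,c)$ for the number of labelings with root labels $(a,b,c)$ whose non-root vertices are all training examples.

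We attach to $G$ a *closure figure* of rank $r$ and a number $\eta_G$. Below, $\mathrm{cl}(G)$ is the number of conjugacy classes.

| Type of $G$ | $r$ | Closure figure | $\eta_G$ |
|---|---|---|---|
| $x^2=1$ for all $x$ | 1 | $K_4$ | $0$ |
| other Abelian | 2 | $K_{3,3}$ (Thomsen) | $\#\{x:x^2=1\}/n$ |
| non-Abelian | 3 | cube colored by direction (Reidemeister) | $\sqrt{\mathrm{cl}(G)/n}$ |

**Proposition 3.2.** A sound figure of rank $\beta$ has $n^\beta$ labelings with root labels $(a,b,ab)$. An unsound one has at most $\eta_Gn^\beta$ labelings with any given root labels. The only sound 3-edge-connected figures of rank at most $r$ are the triple edge and the closure figure.

This rests on the classical Frobenius–Mednykh count of labelings of a surface. Gowers and Long (2020) use surfaces in a similar way for partial multiplication tables. The next statement passes to the sampled table.

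**Proposition 3.3.** For each fixed figure $\Gamma$, the following hold with high probability.

1. If $\Gamma$ is unsound, then $N_\Gamma(a,b,c)\lesssim(\eta_G+1/D)D^\beta$ for all $a,b,c$.
2. If $\Gamma$ is sound, then $N_\Gamma(a,b,ab)\lesssim(\alpha^{r+1}+1/D)D^\beta$ for all $(a,b)\notin S$. This count is zero if $\beta\le r$ and $\Gamma$ is not the closure figure.
3. For the closure figure and all $(a,b)\notin S$,
$$D^{-r}N_\Gamma(a,b,ab)=\alpha^{r+1}+\tilde O\big(\sqrt{\alpha^{r+1}/D}+1/D\big).$$

All proofs are in Appendix A.

## 4 Emergence of the Group Law under Weight Decay

### 4.1 The Held-Out Logits along the Trajectory

**Assumption 4.1.** Fix $\delta\in(0,1/10]$ and $M>0$. For a sufficiently large absolute constant $C_0$,
$$\sigma\ge n^{C_0},\qquad 0<\lambda\le n^{-C_0},\qquad \sigma^{13}\le q\le n^M,\qquad 0<h\le\lambda\sigma^{-16}.$$

The assumption concerns only hyperparameters. Let $T$ be the time at which $\tau=n^{-\delta}$. The choice $\sigma=1/\lambda=n^{C_0}$ and $h=\lambda\sigma^{-16}$ reaches $T$ in polynomially many steps.

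Let $\chi_{abc}=s_{a,a^{-1}c}+s_{cb^{-1},b}$. It counts how many of the two inputs have been seen with label $c$.

**Theorem 4.2 (Logit Law).** Under Assumption 4.1, for any finite group, with high probability the following hold for all $t\in[1,T]$.

1. On $S\times G$ we have $|o_{abc}-Y_{abc}|\le n^{-3}$.
2. For all $(a,b)\notin S$ and all $c$,
$$o_{abc}=\frac{\chi_{abc}-\alpha}{D}+\Psi(t)\,\mathbb 1[c=ab]+\mathrm{err},\qquad \Psi(t)=\kappa_r\alpha^{r+1}\tau^{2r}, \tag{3}$$
$$|\mathrm{err}|\le n^{-\delta/2}\Big(\frac1D+\Psi(t)\mathbb 1[c=ab]\Big)+\tilde O(\eta_G\tau^2).$$
Here $\kappa_1=1/18$, $\kappa_2=11/6480$, and $\kappa_3>0$ is an absolute constant.
3. For every $j$, the angle between $\theta_j(t)$ and $\theta_j(0)$ is $O(n^{-\delta/2})$.

The first term of (3) is pattern matching: it favors labels already seen with $a$ or with $b$. A group table never repeats a label in a row or column, so these labels are always wrong. The second term is deduction. It counts the closure figures that force the value $ab$, and it grows like $e^{6r\lambda t}$. Grokking occurs when it overtakes the first.

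**Theorem 4.3 (Grokking Modular Addition).** Let $G=\mathbb Z_n$ and $\alpha\ge n^{-1/4+2\delta}$, and suppose Assumption 4.1 holds. Set
$$t_*=\frac1{12\lambda}\log\frac{12960\,\sigma^{12}}{11\,\alpha^6n^3}.$$
With high probability:

1. Every training pair is classified correctly for all $t\in[1,T]$.
2. Every held-out pair is misclassified for all $t\in[1,\ t_*-n^{-\delta/3}/\lambda]$.
3. Every held-out pair is classified correctly for all $t\in[t_*+n^{-\delta/3}/\lambda,\ T]$.

Moreover, $t_*\ge\lambda^{-1}\log n$ and $T-t_*\ge\frac{\delta}{4}\lambda^{-1}\log n$. If instead $\alpha\le n^{-1/4}$, then with high probability every held-out pair is misclassified throughout $[1,T]$.

The sample exponent $7/4$ is therefore sharp for generalization within these windows.

### 4.2 The Two Ingredients

The first ingredient evaluates the formal path (2) at held-out pairs.

**Proposition 4.4.** For each fixed $k\ge1$, with high probability, for all $(a,b)\notin S$ and all $c$,
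$$F_0(a,b,c)=\frac{\chi_{abc}-\alpha}D+\tilde O(D^{-3/2}),\qquad F_k(a,b,c)=f_k\,\mathbb 1[c=ab]+\tilde O(\eta_G+1/D).$$
Here $f_k=f_k(a,b)$ is zero for $k<r$, equals $\kappa_r\alpha^{r+1}+\tilde O(\sqrt{\alpha^{r+1}/D})$ for $k=r$, and is $\tilde O(\alpha^{r+1})$ for $k>r$.

The second shows that the algorithm follows this path.

**Proposition 4.5.** Let $L=\lceil M/\delta\rceil$. Under Assumption 4.1, with high probability, for all $t\in[1,T]$ and all $j$,
$$\Big\|o(t)-\sum_{k\le L}\tau^{2k}F_k\Big\|_\infty\le n^{-3},\qquad |z_j(t)-z_j(0)|\le n^{-\delta/2}|z_j(0)|.$$

Both proofs use Wick diagrams, which Dyer and Gur-Ari (2020) and Yarotsky et al. (2026) have applied to training dynamics. The main work here is to bound diagrams of every order on a sparse table, including those created by feedback from the loss.

## 5 Sample Complexity beyond Modular Addition

**Corollary 5.1.** Under Assumption 4.1, the following hold with high probability.

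1. For bitwise XOR, $G=\mathbb Z_2^m$, and $\alpha\ge n^{-1/3+2\delta}$, conclusions 1–3 of Theorem 4.3 hold with $t_*=\frac1{6\lambda}\log\frac{36\sigma^6}{\alpha^4n^2}$.
2. Suppose $\eta_G\le n^{-\gamma}$ for some $0<\gamma\le1/2$, and $\alpha\ge n^{-\gamma/4+3\delta}$. Then held-out accuracy is zero while $t\ge1$ and $\tau\le1/n$. It is one while $n^{-2\delta}\le\tau\le n^{-\delta}$.

Symmetric and alternating groups have $\mathrm{cl}(G)=n^{o(1)}$, so $n^{15/8+\epsilon}$ examples suffice. Groups with no nontrivial solvable normal subgroup have $\mathrm{cl}(G)\le\sqrt n$ (Guralnick and Robinson, 2006). For these, which include all non-Abelian simple groups, $n^{31/16+\epsilon}$ examples suffice.

Some condition on the group is necessary, because an unsound figure can dominate.

**Proposition 5.2.** Fix $\alpha$. Under Assumption 4.1, with high probability, for $n^{-2\delta}\le\tau\le n^{-\delta}$ and all $(a,b)\notin S$,
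$$o_{abc}=\tau^2\Big(\frac{\alpha^2}{18n}\,\#\{x:x^2=abc^{-1}\}+o(1)\Big).$$
For dihedral groups, every held-out prediction is then correct. For generalized quaternion groups, every held-out prediction is wrong: it equals $ab$ times the central involution.

## 6 Conclusion and More Discussions

Ordinary gradient descent with weight decay learns to complete group tables from a vanishing fraction of their entries, after a long period of complete failure. This supports the view of Wang and Wang that symbolic structure is carried by moments of the neuron distribution. No equivariance has to be imposed, because the closure laws of the data already single out the correct answer. Appendix B lists the questions left open.

## A Proofs

### A.1 Remarks on Conventions and Cited Tools

We take $n$ large. For vectors and arrays, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_\infty$ is the largest absolute entry. For matrices, $\|\cdot\|$ is the operator norm.

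The coordinates of $u,v,w$ form three classes $\mathsf A,\mathsf B,\mathsf C$. Let $d_i$ be the number of training examples $(a,b,ab)$ containing coordinate $i$. Let $\chi_c\in\{0,1\}^{\mathsf A\cup\mathsf B}$ indicate the inputs seen with label $c$, so $\chi_{abc}=\chi_c(a)+\chi_c(b)$. Let $B$ be the symmetric $2n\times2n$ matrix with off-diagonal block $(s_{ab}-\alpha)$ and zero diagonal blocks.

The scalar and matrix Bernstein inequalities give, with high probability,
$$|d_i-D|,\quad\|B\|,\quad\|B\chi_c\|_\infty\ \lesssim\sqrt D\qquad\text{for all }i,c. \tag{4}$$
For the last bound, the terms of $\sum_b(s_{ab}-\alpha)s_{cb^{-1},b}$ are independent and all but one are centered. Also, with high probability every pair $(a,b)$ has a label $c\ne ab$ with $\chi_{abc}=2$, since there are $n-1$ independent trials of probability $\alpha^2\ge n^{-4/5}$. We work on these events, except when taking expectations over $S$ in A.3.

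We use two further standard results.

**Polynomial concentration** (Kim and Vu, 2000). Let $N$ be a multilinear polynomial of bounded degree in the $s_{ab}$, with nonnegative coefficients. Let $E'$ be the largest expectation of a partial derivative $\partial_WN$ over nonempty sets $W$ of variables. Then, with probability $1-n^{-\omega(1)}$,
$$|N-\mathbb EN|\lesssim\sqrt{E'\,\mathbb EN}+E'. \tag{5}$$

**Gaussian polynomials.** A polynomial $Q(g)$ of degree at most $d$ satisfies
$$\mathbb EQ^4\le9^d(\mathbb EQ^2)^2,\qquad \mathbb E|\nabla Q|^2\le d\,\mathbb EQ^2. \tag{6}$$
These follow from hypercontractivity and the Hermite expansion, respectively.

### A.2 Some Preliminaries and Auxiliary Results

A *diagram* $\Lambda$ is a multigraph that may have unpaired half-edges, called *legs*. Each vertex $v$ carries a symmetric tensor $X_v$ on $\mathbb R^{3n}$, with one slot per half-edge. Given indices on the legs, the value of $\Lambda$ is the sum, over all indices on the edges, of the product of the tensor entries. We write $|\Lambda|$ for this sum with absolute values. The *rank* of a connected diagram is $\#\text{edges}-\#\text{vertices}+1$.

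A *fiber* of a 3-tensor fixes two indices and a *slice* fixes one. We always measure them in $\ell_1$. For $\Delta\ge1$, we allow three kinds of vertices.

- A *mixed* vertex is supported on triples with one index in each class. Its fibers are at most $1$ and its slices at most $\Delta$.
- A *diagonal* vertex is supported on permutations of $(i,i,c)$ with $i\in\mathsf A\cup\mathsf B$ and $c\in\mathsf C$. Its entries are at most $1/\Delta$ and its slices at most $1$.
- A *cap* has one half-edge and carries the constant vector $1/\Delta$.

Counting half-edges gives a **parity rule**. In a nonzero diagram with only mixed vertices, the number of legs in each class has the same parity as the number of vertices. In particular, such a diagram cannot have exactly one leg.

**Lemma A.1 (Peeling).** Let $\Lambda$ be connected, of rank $\beta$, with at least one leg. For every vertex $x$ and all leg indices,
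$$|\Lambda|\le\Delta^\beta\max(\|X_x\|_\infty,1/\Delta).$$
Hence $|\Lambda|\le\Delta^\beta$ always, and $|\Lambda|\le\Delta^{\beta-1}$ if $\Lambda$ has a non-mixed vertex or exactly one leg.

*Proof.* The consequences follow from the main bound and the parity rule. We induct on the number of vertices. A single vertex without a loop is immediate. A single vertex with a loop gives $0$ if mixed, and at most $1$ if diagonal.

Otherwise choose a vertex $v$ that has a leg and is as far from $x$ as possible. It is not a cap and has no loop. Delete it, turning its edges into legs. There are three cases.

- (i) $v$ has two legs. The remainder is connected of rank $\beta$, and summing over the new leg costs a fiber of $X_v$.
- (ii) $v$ has one leg and the remainder is connected. Its rank is $\beta-1$, and the cost is a slice.
- (iii) $v$ has one leg and the remainder has two components. Their ranks add to $\beta$, and the cost is a slice.

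Suppose $v\neq x$. Cases (i) and (ii) follow by induction. In case (iii), the component without $x$ had no legs, by the choice of $v$. It now has exactly one, which saves the required factor $\Delta$.

Suppose $v=x$. Then no other vertex has a leg, and we prove $|\Lambda|\le\Delta^{\beta-1}$. In cases (i) and (iii), each remaining component has one leg, which suffices. In case (ii), $\Lambda$ has one leg, so it vanishes or has a non-mixed vertex. If that vertex is $v$, its slice costs only $1$. Otherwise the remainder is at most $\Delta^{\beta-2}$. ∎

Call an array *tame* if its fibers are $\lesssim1$ and its slices are $\lesssim D$. Call a matrix on $(\mathsf A\cup\mathsf B)\times\mathsf C$ *flat* if its entries are $\lesssim1/D$ and its rows and columns have $\ell_1$ norm $\lesssim1$. For $R$ on $S\times G$, define
$$(\mathcal NR)_{ac}=\sum_bR_{abc},\qquad(\mathcal NR)_{bc}=\sum_aR_{abc},\qquad\text{so}\quad(\mathcal N^\top P)_{abc}=s_{ab}(P_{ac}+P_{bc}).$$
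Three facts follow directly from $d_i\le2D$.

- If $f$ is tame, then $\mathcal Nf/D$ is flat.
- If $P$ is flat, then $\mathcal N^\top P$ is tame with entries $\lesssim1/D$.
- An array on $S\times G$ with entries $\lesssim1/n$ is tame.

The tensor $\nabla^3\Phi_R$ is the sum of a mixed part with entries $2R$ and a diagonal part with entries $2\mathcal NR$. If $R$ is tame and $\mathcal NR$ is flat, Lemma A.1 applies to these parts with $\Delta=D$, up to logarithmic factors.

**Lemma A.2 (Inverting the Kernel).**

1. If $f$ is tame, then $K^{-1}f-f/12$ is tame with entries $\lesssim1/D$, and $\mathcal NK^{-1}f$ is flat.
2. If $f_{abc}=\nu(c)$ on $S\times G$ with $\nu(c)\lesssim1$, then $K^{-1}f$ is tame with entries $\lesssim1/D$, and $\mathcal NK^{-1}f$ is flat.
3. For $(a,b)\notin S$, we have $(\mathcal KK^{-1}Y)_{abc}=(\chi_{abc}-\alpha)/D+\tilde O(D^{-3/2})$.

*Proof.* Let $J$ be the $2n\times2n$ all-ones matrix. For each label separately, $K=12I+\mathcal N^\top(6I+J)\mathcal N$. Put $R=K^{-1}f$ and $y=(6I+J)\mathcal NR$. Then
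$$12R=f-\mathcal N^\top y,\qquad 12\,\mathcal NR=\Big(2I-\frac J{n+3}\Big)y. \tag{7}$$
Let $\psi$ equal $1$ on $\mathsf A$ and $-1$ on $\mathsf B$. Then $\psi^\top y=0$ and $\mathcal N\mathcal N^\top=\operatorname{diag}(d_i)+B+\frac\alpha2(J-\psi\psi^\top)$. Applying $\mathcal N$ to the first equation in (7) gives $Wy=\mathcal Nf$, where
$$W=D\Big(I+\frac J{2n}\Big)+Z,\qquad Z=2I-\frac J{n+3}+\operatorname{diag}(d_i-D)+B.$$

By (4), $\|Z\|\lesssim\sqrt D$ and $\|Z\|_{\infty\to\infty}=O(D)$. Expand $DW^{-1}$ in a Neumann series around $(I+J/2n)^{-1}=I-J/4n$. The terms of order $0$ and $1$ have bounded $\ell_\infty$ operator norm. The remaining terms have total $\ell_2$ operator norm $\tilde O(1/D)$, hence $\ell_\infty$ operator norm $\tilde O(\sqrt n/D)=o(1)$.

So $DW^{-1}$ is bounded on $\ell_\infty$, and by symmetry on $\ell_1$. It therefore preserves flatness, as does $2I-J/(n+3)$. For tame $f$, it follows that $y$ is flat, and (7) proves part 1.

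For part 2, we have $Kf/(4|S|)=f+f'$ with $f'_{abc}=\nu(c)(12+6d_a+6d_b)/(4|S|)\lesssim1/n$. Thus $K^{-1}f=f/(4|S|)-K^{-1}f'$. The first term has entries $\lesssim1/(nD)$, and part 1 handles the second.

For part 3, take $f=Y$ and fix $c$. The held-out value is $y_a+y_b$, where $Wy=\chi_c$. The vector $y^0=(\chi_c-\frac\alpha2\mathbf 1)/D$ satisfies
$$Wy^0-\chi_c=(d_c/n-\alpha)\mathbf 1+Zy^0,$$
whose entries are $\lesssim D^{-1/2}$ by (4). Hence $\|y-y^0\|_\infty\lesssim D^{-3/2}$. ∎

### A.3 Proofs for the Algebraic Structure of the Training Set

**Proof of Proposition 3.2.** For each vertex of $\Gamma$, take a triangle with corners $0,1,2$ and sides $\mathsf A=01$, $\mathsf B=12$, $\mathsf C=02$. Glue the triangles along the edges of $\Gamma$, matching corners. This gives a closed surface, which is orientable exactly when $\Gamma$ is bipartite. Its $p$ zero-cells correspond to the two-colored cycles of $\Gamma$. Its Euler characteristic is $2-\ell$, where $\ell=\beta+3-p$.

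Remove the interior of the root triangle. By the classification of surfaces, the fundamental group is now free on $\ell$ generators. The boundary word $\mathsf w$ is a product of $\ell/2$ commutators in the orientable case, and of $\ell$ squares otherwise.

Choose a spanning tree of the 1-skeleton containing the root sides $\mathsf A$ and $\mathsf B$. A labeling is equivalent to arbitrary labels on this tree together with a homomorphism from the fundamental group to $G$. Prescribing $a,b$ leaves $p-3$ free tree labels. Prescribing $c$ then requires $\mathsf w\mapsto abc^{-1}$. The number of labelings is therefore
$$n^{\beta}\Pr_{x\in G^\ell}\big[\mathsf w(x)=abc^{-1}\big]. \tag{8}$$

So $\Gamma$ is sound exactly when $\mathsf w$ is identically $1$ on $G$. The sound surfaces are all surfaces when $r=1$, the orientable ones when $r=2$, and only the sphere when $r=3$.

For an unsound figure, condition on all factors of $\mathsf w$ except the first. A commutator takes a given value with probability at most $\mathrm{cl}(G)/n$, because for fixed first argument the solutions form a coset of its centralizer or are absent. In an Abelian group, an element has at most $\#\{x:x^2=1\}$ square roots. In any group, the Frobenius–Schur formula bounds the number of square roots by the sum of the irreducible character degrees, which is at most $\sqrt{n\,\mathrm{cl}(G)}$. This proves the bound $\eta_Gn^\beta$.

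Finally, a 3-edge-connected figure of positive rank is a simple graph. In rank 1 it is $K_4$, which is not bipartite. In rank 2, the only bipartite one is $K_{3,3}$. Its two-colored cycles are Hamiltonian, so its coloring is unique up to isomorphism and its surface is the torus. In rank 3, a sphere requires $p=6$, so all two-colored cycles have length 4. The three color matchings then commute, which gives the cube colored by direction. All three colored graphs are vertex-transitive, so the choice of root does not matter. ∎

**Proof of Proposition 3.3.** By parity, a figure has no bridge, and the two edges of a 2-edge cut have the same color. Deleting the root therefore leaves a connected diagram of rank $\beta$. Lemma A.1 applies to the symmetrized tensor $Y$ with $\Delta=2+2\max_id_i$. For fixed $k$ we have $\mathbb E\Delta^k=O(D^k)$.

*Unsound figures.* Run the deletion procedure of Lemma A.1 on $\Gamma$ minus its root. No one-leg diagram can arise, so only cases (i) and (ii) occur. This orders the vertices, root first, so that exactly $\beta$ *branch* vertices have one edge to earlier vertices. Every other non-root vertex has at least two, so its table entry is determined by earlier ones.

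Let $N'\ge N_\Gamma$ count the labelings whose branch vertices are training examples. Labelings with distinct branch entries contribute at most $\alpha^\beta\eta_Gn^\beta$ to $\mathbb EN'$. Each branch vertex offers at most $\Delta$ choices, but only $O(1)$ if it must repeat an earlier entry or use a prescribed one. Hence
$$\mathbb EN'\le\eta_GD^\beta+O(D^{\beta-1}),\qquad E'=O(D^{\beta-1}).$$
Now (5) and a union bound over root labels prove part 1.

*Sound 3-edge-connected figures with $\beta\ge1$.* Deleting any vertex $x$ leaves a bridgeless connected graph. Suppose the entries at $x$ and at another vertex $y$ are prescribed. Cut an edge at $y$ into two legs. Lemma A.1 then shows that at most $\Delta^{\beta-1}$ labelings by training examples remain.

Let $N^\circ$ count labelings with root $(a,b,ab)$ and all other entries in $S\setminus\{(a,b)\}$. It equals $N_\Gamma$ at held-out pairs and is independent of $s_{ab}$. The preceding bound, applied to $S\cup W$, gives $E'=O(D^{\beta-1})$.

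The same bound shows that $O(|S|\Delta^{\beta-1})$ labelings have every vertex in $S$, including the root, and repeat an entry. The maps $(a,b,c)\mapsto(xa,by,xcy)$ preserve the law of $S$ and act transitively on table entries. Dividing by $\alpha n^2$, we find that labelings with a repeated entry contribute $O(D^{\beta-1})$ to $\mathbb EN^\circ$.

Applied to the full table, this argument also shows that $n^\beta-O(n^{\beta-1})$ labelings with the given root have all entries distinct. Each is present with probability $\alpha^{2\beta+1}$. Thus $\mathbb EN^\circ=\alpha^{\beta+1}D^\beta+O(D^{\beta-1})$, and (5) gives
$$D^{-\beta}N^\circ=\alpha^{\beta+1}+\tilde O\big(\sqrt{\alpha^{\beta+1}/D}+1/D\big). \tag{9}$$
This proves part 3.

*Other sound figures.* Let $\{e,f\}$ be a 2-edge cut. Close each side with a new edge, obtaining $\Gamma_1$, which contains the root, and $\Gamma_2$. Every two-colored cycle through $e$ returns through $f$. The corresponding two triangle sides therefore form a separating closed curve, and the surface is the connected sum of the surfaces of $\Gamma_1$ and $\Gamma_2$. By the description of sound surfaces, both are sound.

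Given a labeling of $\Gamma$, put the label of $e$ on the new edge of $\Gamma_2$, and root $\Gamma_2$ at the endpoint of $f$. Soundness forces $e$ and $f$ to have equal labels. If $\Gamma_2$ has $2k$ vertices, Lemma A.1 now gives $N_\Gamma\le\Delta^kN_{\Gamma_1}$, where $\Gamma_1$ has rank $\beta-k$.

Repeat until the figure is 3-edge-connected. If the result is the triple edge, its count is $s_{ab}=0$. Otherwise its rank is at least $r$ by Proposition 3.2, and (9) applies. Each reduction lowers the rank, so both claims of part 2 follow. ∎

### A.4 Proofs for the Logit Law and the Grokking Time

**Proof of Theorem 4.2.** Parts 1 and 3 follow from Proposition 4.5, since on $S\times G$ we have $F_0=Y$ and $F_k=0$ for $k\ge1$.

For part 2, substitute Proposition 4.4 into Proposition 4.5. Every label incurs an error $\tilde O(D^{-3/2}+\tau^2/D+\tau^2\eta_G)$. The correct label incurs the additional error
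$$\tilde O\Big(\tau^2\Psi+\tau^{2r}\sqrt{\alpha^{r+1}/D}\Big)=\tilde O\big(\tau(\Psi+1/D)\big),$$
by the arithmetic–geometric mean inequality. The claim follows from $\tau\le n^{-\delta}$ and $D\ge n^{3/5}$. ∎

**Proof of Theorem 4.3.** Here $r=2$ and $\eta_G\le2/n$. At a held-out pair, the correct label has $\chi_{abc}=0$ and some wrong label has $\chi_{abc}=2$. By (3),
$$D\Big(o_{a,b,a+b}-\max_{c\ne a+b}o_{abc}\Big)=D\Psi\big(1+O(n^{-\delta/2})\big)-2+O(n^{-\delta/2}).$$
Since $D\Psi=\kappa_2\alpha^6n^3\varepsilon^4=2e^{12\lambda(t-t_*)}$, this margin has the stated signs.

The bound on $t_*$ follows from $\sigma\ge n^{C_0}$. Finally, $D\Psi(T)=\kappa_2\alpha^4n^{1-4\delta}$. This is at least $\kappa_2n^{4\delta}$ when $\alpha\ge n^{-1/4+2\delta}$, which gives the bound on $T-t_*$. It is $o(1)$ when $\alpha\le n^{-1/4}$. ∎

### A.5 Proof of Proposition 4.4

Put $\eta=\eta_G+1/D$. Call $R$ *admissible* if it is tame, $\mathcal NR$ is flat, and $R_{abc}\lesssim\eta$ for $c\ne ab$. Its mixed tensor then splits into a *table part*, supported on training examples with entries $\lesssim1$, and a tame remainder with entries $\lesssim\eta$.

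By Lemma A.2, $R_0=K^{-1}Y$ is admissible. For $2R_0$ we take the table part to be exactly $Y/6$, and the remainder has entries $\lesssim1/D$. The same lemma gives the formula for $F_0$.

**Step 1: diagram expansion.** Iterating (2) writes each coordinate of $z$ as a sum over rooted binary trees. The leaves carry $g$, and each internal vertex carries some $\nabla^3\Phi_{R_{k_v}}$. A tree with $m$ internal vertices has the factor $\varepsilon^m\tau^{2\sum k_v}$, times a constant depending only on its shape and the $k_v$. Wick's formula pairs the leaves. At each order, a moment of $z$ is therefore a combination of boundedly many diagrams.

The moment $\mathbb E\phi_{abc}$ involves diagrams with legs $(i,i',c)$, where $i,i'\in\{a,b\}$. Each vertex has exactly two half-edges indexed in $\mathsf A\cup\mathsf B$, so $i$ and $i'$ lie in the same component. The disconnected diagrams thus sum to $\mathbb Ew_c\cdot\mathbb E(u_a+v_b)^2$. Write
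$$\mathbb Ew_c=\varepsilon\sum_k\tau^{2k}\nu_k(c),\qquad\mathbb E(u_a+v_b)^2=2+\sum_{k\ge1}\tau^{2k}V_k(a,b).$$
Then
$$F_k(a,b,c)=2Q_k(a,b,c)+P_k(a,c)+P_k(b,c)+2\nu_k(c)+\sum_{k'<k}\nu_{k'}(c)V_{k-k'}(a,b). \tag{10}$$
Here $Q_k$ and $P_k$ collect the connected diagrams with legs $(a,b,c)$ and $(i,i,c)$, respectively. Such a diagram of rank $\beta$ has $2\beta+1$ vertices. It enters with weight $O(D^{-\beta})$ at order $k=\beta+\sum k_v$.

**Step 2: bounds when $R_0,\dots,R_k$ are admissible.** Split each vertex into its diagonal part, table part and remainder, and apply Lemma A.1.

- We have $\nu_k\lesssim1$ and $V_k\lesssim1$. Indeed, a connected diagram with $m$ vertices is $\lesssim D^{(m-1)/2}$ if it has one leg, and $\lesssim D^{m/2}$ if it has two.
- The array $Q_k$ is tame. Summing over a leg is the same as attaching a cap and multiplying by $D$. So a diagram has fibers $\lesssim D\cdot D^{\beta-1}$ and slices $\lesssim D^2\cdot D^{\beta-1}$.
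- The matrix $P_k$ is flat. By parity its diagrams contain a diagonal vertex, so their entries are $\lesssim D^{\beta-1}$. A cap bounds the sum over $c$ by $\tilde O(D^\beta)$. Joining the two legs $i$ gives a one-leg diagram of rank $\beta+1$, which bounds the sum over $i$ by $\tilde O(D^\beta)$.
- We have $Q_k(a,b,c)\lesssim\eta$ for $c\ne ab$. A diagram containing a diagonal or remainder vertex is $\lesssim\eta D^\beta$. A diagram made of table parts splits, according to the classes of its edge indices, into figures $\Gamma$ that each contribute $\lesssim N_\Gamma$. Unsound figures give $\lesssim\eta D^\beta$ by Proposition 3.3. Sound figures vanish when $c\neq ab$.

**Step 3: induction.** We show that every $R_k$ is admissible and $\nu_k\lesssim1/n$. Assume this for all smaller orders.

For $k\ge1$, evaluate (10) with $R_k$ replaced by $0$, and call the result $F_k^-$. By Step 2, on $S\times G$ it is the sum of two arrays. One is tame with entries $\lesssim\eta$ for $c\ne ab$. The other depends only on $c$ and has entries $\lesssim1$. Since $R_k=-(2k+1)K^{-1}F_k^-$, parts 1 and 2 of Lemma A.2 show that $R_k$ is admissible.

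Now let $k\ge0$ and use the true $R_k$. On $S\times G$, the left side of (10) is $Y$ or $0$, and every term on the right except $2\nu_k$ is tame. Summing over $(a,b)\in S$ gives $|S|\,|\nu_k(c)|\lesssim D$. Hence $\nu_k\lesssim1/n$.

**Step 4: held-out pairs.** By Steps 2 and 3, $F_k$ equals the contribution of sound figures made of table parts, up to $\tilde O(\eta)$. Proposition 3.3 gives the claims for $k<r$ and $k>r$. For $k=r$, only the closure figure remains, and all its vertices have order $k_v=0$.

To find its coefficient, let $\Phi=\frac16\sum_{(a,b)\in S}u_av_bw_{ab}$ and $\mathcal L=\nabla\Phi\cdot\nabla$. The diagrams with $m=2r+1$ table vertices of order zero sum to $\frac2{m!}\mathbb E\,\mathcal L^m(u_av_bw_c)$, evaluated at $g$.

Each application of $\mathcal L$ attaches a new vertex by one edge to an earlier vertex or to the root. The remaining edges are Wick pairs. A rooted colored figure has no nontrivial automorphism. So the closure figure occurs
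$$\pi_r=\sum_{\text{orderings, root first}}\ \prod_{v\ne\text{root}}\#\{\text{earlier neighbors of }v\}>0$$
times. It contributes $\kappa_rD^{-r}N_\Gamma$ to $F_r$, where
$$\kappa_r=\frac{2\pi_r}{(2r+1)!\,6^{2r+1}}.$$

For $K_4$, we get $\pi_1=3!\cdot6=36$. For $K_{3,3}$, write N for a neighbor of the root and O for either other non-root vertex. The patterns NOONN, NONON, NONNO, NNOON, NNONO, NNNOO have weights $9,12,12,12,12,9$. So $\pi_2=3!\,2!\cdot66=792$. This gives $\kappa_1=1/18$ and $\kappa_2=11/6480$, and part 3 of Proposition 3.3 completes the proof. ∎

### A.6 Proof of Proposition 4.5

Condition on a training set for which $R_0,\dots,R_L$ are admissible. Put $\varepsilon_0=\sigma^{-3}$, $\varepsilon_1=n^{-\delta}D^{-1/2}$ and $\zeta=\varepsilon_0^2$. Define the truncations
$$\bar z=\sum_{l\le2L+1}\varepsilon^lz^{(l)},\qquad\bar R=\sum_{k\le L}\tau^{2k}R_k,\qquad\bar F=\sum_{k\le L}\tau^{2k}F_k.$$
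Let $\bar z_j$ be $\bar z$ evaluated at $g_j=\theta_j(0)/\sigma$. For a family of neurons, let $\hat F(z)=\frac1q\sum_j\phi(z_j)$, and let $\hat K(z)$ be the empirical tangent kernel on $S\times G$.

A prime denotes $d/d\varepsilon$. The symbol $\Pi$ denotes a power of $n$ that may change from line to line. Its exponent is absolute, and in particular independent of $C_0$, $M$ and $\delta$.

**Step 1: size of the coefficients.** By Lemma A.1, a diagram with $m$ vertices is $\lesssim D^{m/2}$ if every component has a leg. A connected diagram without legs is $\lesssim nD^{m/2}$, by cutting one edge and summing over its index.

A tree with $m$ vertices enters $z^{(l)}$ with weight $O(D^{(l-m)/2})$. For each fixed $p$, Wick's formula therefore gives
$$\mathbb E\big(z_i^{(l)}\big)^{2p}\lesssim D^{pl},\qquad\mathbb E\operatorname{tr}(AA^\top)^p\lesssim nD^{pl},$$
where $A$ is either $\partial z^{(l)}/\partial g$ or $D^{-1/2}\nabla^2\Phi_{R_k}(z^{(l)})$. The diagrams in the second moment are connected because the trace links all the trees.

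Take $p$ large and apply Markov's inequality. Outside an event of probability $n^{-M-1}$, all $|z_i^{(l)}|$ and $\|A\|$ are at most $n^{\delta/4}D^{l/2}$, and also $\sqrt n\le|g|\le2\sqrt n$. For all $0\le\varepsilon\le\varepsilon_1$, this gives
$$|\bar z-g|=O(n^{\delta/4}\tau\sqrt n),\qquad\Big\|\frac{\partial\bar z}{\partial g}-I\Big\|\le\frac12,\qquad\|\nabla^2\Phi_{\bar R}(\bar z)\|\le\frac1{\varepsilon_1}. \tag{11}$$
Since $q\le n^M$, these bounds hold for all neurons with high probability.

**Step 2: an approximate solution.** The truncation errors in (2) are at most $\Pi\tau^{2L+1}\le\Pi\sigma^{-26}$. For sampling errors, apply Chebyshev's inequality to each coefficient, in powers of $\tau$, of each entry of $\hat F(\bar z)$ and of the empirical kernel on $G^3$. With high probability these polynomials and their derivatives are within $\Pi q^{-1/2}\le\Pi\sigma^{-13/2}$ of their expectations, uniformly in $\varepsilon$. For $C_0$ large,
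$$|\bar z_j'-\nabla\Phi_{\bar R}(\bar z_j)|\le\zeta,\qquad|\hat F(\bar z)-\varepsilon\bar F|\le\zeta,\qquad|\hat K(\bar z)\bar R-Y|\le\zeta. \tag{12}$$
The last bound follows by differentiating $\hat F(\bar z)$ on $S\times G$, where $\bar F=Y$.

**Step 3: the kernel stays positive.** Let $P$ be a polynomial of degree at most 2. By (11), $|\nabla_g(P\circ\bar z)|\ge\frac12|\nabla P(\bar z)|$ outside an event of probability $o(1)$. By Cauchy–Schwarz and the first bound in (6), that event carries at most half of $\mathbb E|\nabla P(\bar z)|^2$. The second bound in (6) then gives
$$\mathbb EP(\bar z)^2\ge c_L\,\mathbb E|\nabla P(\bar z)|^2,$$
where $c_L>0$ depends only on $L$.

Apply this to the first and then the second derivatives of $\Phi_R$, for arbitrary $R$:
$$\langle R,\mathbb E\hat K(\bar z)R\rangle=\mathbb E|\nabla\Phi_R(\bar z)|^2\ge c_L^2|\nabla^3\Phi_R|^2\ge c_L^2|R|^2.$$
With Step 2, this yields $\hat K(\bar z)\succeq2c_*I$ for a constant $c_*>0$.

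**Step 4: stability.** Let $e_j=z_j-\bar z_j$ and $\mathcal E^2=\frac1q\sum_j|e_j|^2$. Initially $|e_j|\le\Pi\varepsilon_0$. We work up to the first time at which $\max_j|e_j|=n^{-C_1}$, or up to $T$ if this comes earlier. The absolute constant $C_1$ is chosen large first, and $C_0$ is then chosen much larger. On this interval $|z_j|\le4\sqrt n$ and $\hat K(z)\succeq c_*I$.

In the variable $\varepsilon$, the algorithm (1) reads
$$z_j'=\nabla\Phi_R(z_j)+\xi_j,\qquad R=\omega\varrho,\qquad\varrho=\varepsilon Y-\hat F(z)\big|_{S\times G},\qquad\omega=\frac{\varepsilon^{-7/3}}{3\lambda},$$
where $\xi_j$ is the discretization error. In the original variables, the velocity is bounded by $\Pi\sigma^5$ and has Lipschitz constant $\Pi\sigma^4$ in the norm $\max_j|\theta_j|$. Also $T\le\lambda^{-1}\log\sigma$ and $\sigma e^{-\lambda t}\ge1$. So $\xi=\max_j|\xi_j|$ satisfies
$$\int\xi\,d\varepsilon\le\Pi h\sigma^9T\le\zeta.$$

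Put $U=R-\bar R$ and $\vartheta=\varepsilon_0+\lambda\le2n^{-C_0}$. The residual obeys
$$\varrho'=Y-\hat K(z)R+O(\Pi\xi). \tag{13}$$
We have $U/\omega=\varrho-\bar R/\omega$, and both $\bar R/\omega$ and its derivative are at most $\Pi\lambda$. So (12) and (13) give
$$|U/\omega|'\le-c_*|U|+\Pi(\mathcal E+\vartheta+\xi).$$
Initially $|U/\omega|\le\Pi\vartheta$. Integrating,
$$\int|U|\,d\varepsilon\le\Pi(\vartheta+\sup\mathcal E). \tag{14}$$

Next,
$$e_j'=\big[\nabla\Phi_{\bar R}(z_j)-\nabla\Phi_{\bar R}(\bar z_j)\big]+\nabla\Phi_U(z_j)+O(\zeta+\xi). \tag{15}$$
By (11), the bracket has norm at most $2|e_j|/\varepsilon_1$. Taylor's formula gives
$$\frac1q\sum_j\langle e_j,\nabla\Phi_U(z_j)\rangle=\langle U,\hat F(z)-\hat F(\bar z)\rangle+O(\Pi|U|\mathcal E^2).$$
On $S\times G$ we have $\hat F(z)-\hat F(\bar z)=-(U+\bar R)/\omega+O(\zeta)$. Dropping the negative term $-|U|^2/\omega$, we obtain
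$$(\mathcal E^2)'\le\Big(\frac4{\varepsilon_1}+\Pi|U|\Big)\mathcal E^2+\Pi\vartheta|U|+O(\zeta+\xi).$$

By (14) and the choice of $C_1$, we have $\Pi\int|U|\le1$. Grönwall's inequality, on an interval of length at most $\varepsilon_1$, gives $\mathcal E^2\le\Pi\vartheta$. Insert this into (14), and apply Grönwall's inequality to (15) for each neuron. The result is
$$\max_j|e_j|\le\Pi\sqrt\vartheta\le n^{-C_0/3}<n^{-C_1}. \tag{16}$$
The stopping level is therefore never reached, and (16) holds up to time $T$. Together with (11), it proves the claim about $|z_j(t)-z_j(0)|$.

**Step 5: the outputs.** Recall that $o=\hat F(z)/\varepsilon$. If $\varepsilon\ge n^{-C_0/4}$, then (12) and (16) give $|o-\bar F|\le\Pi n^{-C_0/12}\le n^{-3}$.

For smaller $\varepsilon$ we linearize at initialization. By (13),
$$|\varrho|'\le-c_*\omega|\varrho|+\Pi(1+\xi).$$
Initially $|\varrho|\le\Pi\varepsilon_0$, and $\omega$ is decreasing. Hence
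$$\int|R|\,d\varepsilon\le\Pi\varepsilon,\qquad|\varrho|\le\Pi\Big(\varepsilon_0e^{-c_*\int\omega}+\frac1\omega+\zeta\Big).$$
For $t\ge1$ we have $\int\omega\,d\varepsilon=\int_0^t\sigma^4e^{-4\lambda t'}dt'\ge\sigma^4/2$. It follows that $|\varrho|\le\Pi\vartheta\varepsilon$.

Let $\mathcal I=\int R\,d\varepsilon$. Integrating the equation of motion gives $|z_j-g_j|\le\Pi\varepsilon$, and then $z_j=g_j+\nabla\Phi_{\mathcal I}(g_j)+O(\Pi\varepsilon^2)$. By the sampling bounds of Step 2 at $\varepsilon=0$,
$$\hat F(z)=\mathcal K\mathcal I+O(\Pi\varepsilon^2).$$
Restricting to $S\times G$ shows that $\mathcal I=\varepsilon K^{-1}Y+O(\Pi\varepsilon(\vartheta+\varepsilon))$. Thus $|o-F_0|\le\Pi(\vartheta+\varepsilon)$. Since $|\bar F-F_0|\le\Pi\varepsilon^2$, we again have $|o-\bar F|\le n^{-3}$. ∎

### A.7 Proofs for Sample Complexity

**Proof of Corollary 5.1.** In part 1, $r=1$ and $\eta_G=0$. We have $D\Psi=\alpha^4n^2\varepsilon^2/18=2e^{6\lambda(t-t_*)}$ and $D\Psi(T)\ge n^{4\delta}/18$. The proof of Theorem 4.3 applies.

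For part 2, if $\tau\le1/n$, then $\Psi$ and the error in (3) are $o(1/D)$, so a label with $\chi_{abc}=2$ wins. If $\tau\ge n^{-2\delta}$, then $\Psi\ge\kappa_r\alpha^4\tau^6$ gives $D\Psi\ge\kappa_rn^{3/8}$ and $\Psi\ge\kappa_rn^{4\delta}\eta_G\tau^2$. So $\Psi$ dominates every other term in (3). ∎

**Proof of Proposition 5.2.** By A.5, every $F_k$ has entries $\lesssim1$. At held-out pairs, $F_0=O(1/n)=o(\tau^2)$. Proposition 4.5 therefore gives $o=\tau^2(F_1+o(1))$.

In (10) for $F_1$, all terms except $2Q_1$ are $\tilde O(1/D)$. The one-vertex diagrams in $Q_1$ vanish because $R_1$ is supported on $S\times G$. The three-vertex diagrams use only $R_0$, so those containing a diagonal or remainder vertex contribute $\tilde O(1/D)$. A rank-one figure other than $K_4$ is a sphere and has count zero at held-out pairs. Hence
$$F_1=\frac{N_{K_4}}{18D}+\tilde O(1/D).$$

By (8), $K_4$ has $\#\{x:x^2=abc^{-1}\}$ labelings. Each uses entries $(a,b')$, $(a',b)$, $(a',b')$ with $ab'=a'b$. Apart from the possible labeling with $a'=a$, these are disjoint triples of distinct entries. So $N_{K_4}$ is binomial with success probability $\alpha^3$, and it lies within $\tilde O(\sqrt n)$ of its mean. This proves the formula.

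In a dihedral group, at least $n/2$ elements square to the identity. In a generalized quaternion group, at least $n/2$ elements square to the central involution. In both cases every other element has at most two square roots, which identifies the largest logit. ∎

## B Future Directions

**Beyond the window.** The expansion loses control as $\tau$ approaches $1$, when neurons begin to move appreciably. It remains open to connect this stage to the single-frequency solutions of Tian (2024) and Morwani et al. (2024), and to prove that the held-out loss becomes small.

**Fewer samples.** The exponent $7/4$ comes from balancing Thomsen figures against the kernel term $2/D$. Our lower bound does not exclude generalization from fewer examples at later times, or with architectures that suppress this term.

**Other training rules.** The combinatorics of Section 3 depends only on the data. It would be interesting to know whether the same figures govern grokking for ReLU networks, the cross-entropy loss and adaptive optimizers.
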